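# Random Relabeling for Parallel Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beame, Koutris and Suciu studied the evaluation of a connected conjunctive query without unary atoms on an $N$-bit input. Each of $p$ servers receives $O(N/p^{1-\varepsilon})$ bits per round and never reports a wrong answer. Their main theorem says that the threshold for one round on matching databases is $\varepsilon=1-1/\tau^*$, where $\tau^*$ is the fractional vertex cover number of the query. We give a short, self-contained proof of this theorem, including its bound on the fraction of answers reported. We relabel the values of each variable at random, follow a single answer, and read a fractional vertex cover off the chain rule for entropy. Neither Friedgut's inequality nor linear programming duality is needed. The same two lemmas give their multi-round theorem without round elimination, for tuple-based algorithms that obtain new tuples only by projecting and joining. For tree-like queries, a further argument removes this last restriction when the input is large relative to $p$.

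## 1 Introduction

The cost of evaluating a join on a cluster is governed by how often the servers reshuffle the data and by how much each server receives when they do. Beame, Koutris and Suciu [2] introduced the *Massively Parallel Communication* (MPC) model to relate these two quantities. In each round, each of $p$ servers may receive $O(N/p^{1-\varepsilon})$ bits, where $N$ is the input size and $\varepsilon$ is the *space exponent*. Their main theorem determines the least $\varepsilon$ for which one round suffices on data without skew. A second theorem bounds the number of rounds needed for smaller $\varepsilon$. This paper gives simpler proofs of these results.

**Earlier proofs.** The one-round lower bound of [2] first shows that a server knows few tuples of each relation. It then writes the expected number of known answers as a weighted sum, and bounds the sum by quoting an inequality of Friedgut [8]. That inequality concerns edge covers, so several conversions are needed. The proof passes from vertex covers to edge packings by duality, adds unary atoms to turn a packing into a cover, and handles zero weights by a limit. Finally, it matches the resulting power of the domain size against a separate computation of the expected output size. Later papers [3, 4, 13] extend this method to unequal relation sizes and to skew, and we know of no simpler proof.

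The multi-round lower bound of [2, 4] proceeds by round elimination. For every round, it contracts the query and rebuilds the algorithm.

**Towards a simpler proof.** We follow one answer instead of counting all of them. Consider the triangle query $S_1(x_1,x_2),S_2(x_2,x_3),S_3(x_3,x_1)$, and a server that can learn a fraction $f$ of each relation. Fix a database and one triangle in it, and rename the values of each $x_i$ by an independent random permutation $\pi_i$. Whether the server learns the triangle's $S_1$-tuple depends only on $\pi_1,\pi_2$, and this event has probability at most $f$.

Now condition on the server learning all three tuples, and let $b_i$ be the entropy that $\pi_i$ loses, given the earlier permutations. Each of $b_1+b_2$, $b_2+b_3$ and $b_3+b_1$ is at least $\log(1/f)$. So the losses, after scaling, form a fractional vertex cover. The server therefore finds the triangle with probability $2^{-(b_1+b_2+b_3)}\le f^{3/2}$. The argument for a general query is the same.

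**Our proofs and results.** Throughout, $0\le\varepsilon<1$. Queries are full, connected and free of self-joins, and each atom consists of at least two variables, all distinct. As in [2], an algorithm may miss answers but may not report wrong ones. Each relation of a *matching database* has $n$ tuples, and each of its columns is a permutation of $[n]$. We first prove the main theorem of [2] in its quantitative form (Theorems 1.1 and 3.3 there).

**Theorem 1.1.** *Let $q$ be a query with fractional vertex cover number $\tau^*$.*

*(a) Let $\varepsilon<1-1/\tau^*$. On a uniformly random matching database $I$, every randomized one-round MPC($\varepsilon$) algorithm reports $O(\mathbf E[|q(I)|]/p^{\tau^*(1-\varepsilon)-1})$ answers in expectation. On some matching database, it computes $q$ with probability only $O(1/p^{\tau^*(1-\varepsilon)-1})$.*

*(b) Let $\varepsilon\ge1-1/\tau^*$. Then a one-round MPC($\varepsilon$) algorithm computes $q$ on every matching database, with failure probability $O(p\exp(-n/p^{1-\varepsilon}))$.*

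The lower bound consists of Lemma 2.1, Lemma 3.3, and one paragraph that combines them.

Second, we consider the *tuple-based* model of [2]. After the first round, its messages are answers to subqueries, and they are routed without regard to the other relations. We call an algorithm *join-only* if, after decoding their first-round messages, its servers obtain new tuples only by receiving, projecting and joining. The following is Theorem 1.2 of [2], with the assumptions under which we prove it.

**Theorem 1.2.** *Let $k_\varepsilon=2\lfloor1/(1-\varepsilon)\rfloor$.*

*(a) Let $q$ be tree-like and $r<\lceil\log_{k_\varepsilon}\operatorname{diam}(q)\rceil$. Consider an $r$-round tuple-based MPC($\varepsilon$) algorithm, and assume either that it is join-only or that $n$ is sufficiently large in terms of $p$. On a uniformly random matching database, it reports an expected $O(1/p^{\Omega(1)})$ fraction of the answers.*

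*(b) Every query $q$ can be computed on matching databases by a join-only tuple-based MPC($\varepsilon$) algorithm in $\lceil\log_{k_\varepsilon}(\operatorname{rad}(q)+1)\rceil+1$ rounds, with failure probability $O(p\exp(-n/p^{1-\varepsilon}))$. If $q$ is tree-like, $\lceil\log_{k_\varepsilon}\operatorname{rad}(q)\rceil+1$ rounds suffice.*

Thus a tuple-based algorithm that computes a tree-like query for large $p$ and all large $n$ needs $\lceil\log_{k_\varepsilon}\operatorname{diam}(q)\rceil$ rounds, and one more round is enough. For join-only algorithms, our proof gives the exact number of rounds for every query on matching databases.

The two cases in (a) reflect a subtlety in [2]. Its model allows arbitrary inference, but its round elimination (Lemma 4.12 there) identifies the base tuples that a server knows with those routed to it. The join-only case makes such an assumption explicit, as later work on tuple-based algorithms does [12]. Without it, we prove the bound only for large $n$, in Section 4.3. We do not revisit the applications in [2] to witnesses and connected components.

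**Related work on entropy inequalities.** Lemma 2.1 is a known inequality. It is a case of Finner's inequality [7] and a relative of Shearer's lemma [6] and the box theorem [5]. Gavinsky et al. [10] state the version with uniform weights for events. Our proof of it is the chain-rule proof of Shearer's lemma [14], read as the construction of a vertex cover. Lemma 3.3 is Lemma 3.6 of [2], with a condensed proof. The algorithms are those of [2], which build on [1, 9], and are included for completeness. Section 4.3 borrows the idea behind density-restoring partitions [11].

Symmetrization is also a standard device. Our contribution is to apply it to each variable separately, so that both lower bounds become statements about events in a product space.

## 2 Preliminaries

Logarithms are binary unless a base is shown. Hidden constants may depend on the query, on $\varepsilon$, on the number of rounds, and on the constant $c$ below.

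### 2.1 Massively Parallel Communication

An MPC($\varepsilon$) algorithm runs on $p$ *workers* with unlimited computing power and private channels. In each round a worker may receive $L=cN/p^{1-\varepsilon}\ge1$ bits, where $c$ is a constant and $N=\Theta(n\log n)$ is the input size, $n\ge2$. A run in which some worker receives more is *void* and counts as reporting nothing.

As in all lower bounds of [2], each relation starts on its own *input server*. In round 1, this server sends each worker an arbitrary function of its relation, and it takes no further part. Lower bounds for this model also apply to evenly spread input, since an input server can simulate the workers that start with its relation.

### 2.2 Randomization

All servers share a random string. Our lower bounds are bounds on expectations, so it suffices to prove them with this string fixed.

With the string fixed, a worker *knows* an answer to a subquery if it is an answer on every matching database that gives the worker the same messages. Workers report only answers that they know. This is the requirement that no wrong answer be reported.

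### 2.3 Conjunctive Queries

We fix a connected query
$$q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell),$$
where $\bar x_j$ is a list of $a_j\ge2$ distinct variables. Unary atoms are also excluded in [2, Section 3]: on a matching database they equal $[n]$ and can be deleted.

A *piece* is a nonempty connected set of atoms, viewed as a subquery. For a piece $Q$, we write $\operatorname{vars}(Q)\subseteq[k]$ for the indices of its variables, and $t[Q]$ for the projection of a tuple $t$ on them. Two variables are adjacent if they share an atom, and distances are always measured in $q$. This defines $\operatorname{diam}(Q)$ and $\operatorname{rad}(q)$. The query is *tree-like* if $\sum_j(a_j-1)=k-1$, that is, if its variable–atom incidence graph is a tree.

**Vertex covers.** A *fractional vertex cover* of a family $\mathcal F$ of pieces is a vector $v\in\mathbb R^k_{\ge0}$ with $\sum_{i\in\operatorname{vars}(Q)}v_i\ge1$ for all $Q\in\mathcal F$. The minimum of $\sum_iv_i$ is denoted $\tau^*(\mathcal F)$, and $\tau^*$ denotes this minimum for the family of all atoms. We call $\mathcal F$ *light* if $\tau^*(\mathcal F)\le1/(1-\varepsilon)$.

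### 2.4 Input Distribution

A *matching* is a relation with $n$ tuples in which every column contains every value of $[n]$. On a database of matchings, two distinct answers to a piece differ in every coordinate, because the piece is connected.

Let $\pi=(\pi_1,\dots,\pi_k)$ consist of independent, uniformly random permutations of $[n]$. We *relabel* a tuple $t$, a relation $S$ or a database $I$ by applying $\pi_i$ to every value of $x_i$. We write $\pi t$, $\pi S$ and $\pi I$ for the results. Clearly $q(\pi I)=\pi q(I)$. We use three facts.

* **(R1)** For a fixed matching $S$ and $t\in S$, the pair $(\pi S,\pi t)$ is a uniform matching together with a uniform tuple of it. Indeed, some relabeling maps any such pair to any other: list both matchings with the marked tuple first, and map one list to the other column by column.
* **(R2)** If $I$ is a uniform matching database independent of $\pi$, then $\pi I$ is uniform too.
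* **(R3)** Let $D$ be the database in which every relation is $\{(\rho,\dots,\rho):\rho\in[n]\}$. On $\pi D$, the query has the $n$ answers $(\pi_1(\rho),\dots,\pi_k(\rho))$, and the answers to any piece are their projections. If $q$ is tree-like, then $\pi D$ is uniform. Indeed, $\pi D=D$ exactly when all $\pi_i$ are equal, so $D$ has $(n!)^{k-1}$ equally likely relabelings. This is the total number $\prod_j(n!)^{a_j-1}$ of matching databases.

### 2.5 A Covering Inequality

**Lemma 2.1.** *Let $\pi$ be uniform on $\Omega^k$, where $\Omega$ is finite, and let $f>0$. For each piece $Q$ in a family $\mathcal F$, let $E_Q$ be an event of probability at most $f$ that depends only on $(\pi_i)_{i\in\operatorname{vars}(Q)}$. Then*
$$\mathbf P\Big(\bigcap_{Q\in\mathcal F}E_Q\Big)\le f^{\tau^*(\mathcal F)}.$$

*Proof.* We may assume that $f<1$ and that the intersection $E$ is nonempty. Let $Y$ be uniform on $E$, and put
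$$b_i=\log|\Omega|-H(Y_i\mid Y_1,\dots,Y_{i-1})\ge0.$$
By the chain rule, $\sum_ib_i=\log(1/\mathbf P(E))$. Let $Q\in\mathcal F$ and $V=\operatorname{vars}(Q)$. The vector $Y_V=(Y_i)_{i\in V}$ takes at most $f|\Omega|^{|V|}$ values. Since conditioning does not increase entropy, the chain rule for $Y_V$ gives
$$\sum_{i\in V}b_i\ \ge\ |V|\log|\Omega|-H(Y_V)\ \ge\ \log(1/f).$$
Thus $b/\log(1/f)$ is a fractional vertex cover of $\mathcal F$, and $\sum_ib_i\ge\tau^*(\mathcal F)\log(1/f)$. ∎

## 3 One Communication Step

This section proves Theorem 1.1, starting with the algorithm.

### 3.1 An Algorithm for One Round

We state the HyperCube algorithm for families of pieces, so that Section 4 can reuse it. Theorem 1.1(b) is the case of the family of all atoms.

**Proposition 3.1.** *Let $I$ be a matching database and $\mathcal F$ a nonempty light family. Suppose that each tuple of each $Q(I)$, $Q\in\mathcal F$, is stored at one server. Then one round of MPC($\varepsilon$) computes each answer to $\bigcup\mathcal F$ at exactly one worker, with failure probability $O(p\exp(-n/p^{1-\varepsilon}))$.*

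*Proof.* Take an optimal cover $v$ and put $p_i=\lfloor p^{v_i/\tau^*(\mathcal F)}\rfloor$. Since $\prod_ip_i\le p$, we can assign a different worker to each point of $[p_1]\times\dots\times[p_k]$. Choose independent random functions $h_i:[n]\to[p_i]$. Send $t\in Q(I)$ to all points $y$ with $y_i=h_i(t_i)$ for every $i\in\operatorname{vars}(Q)$. Variables outside $\bigcup\mathcal F$ have $p_i=1$, so exactly one worker receives all the projections of a given answer.

A tuple of $Q(I)$ reaches a given point with probability $\prod_{i\in\operatorname{vars}(Q)}1/p_i\le2^k/p^{1-\varepsilon}$. There are at most $n$ such tuples. They differ in every coordinate, so they are routed independently. Let $\mu=2^kn/p^{1-\varepsilon}$. By the Chernoff bound, more than $2\mu$ of them arrive with probability at most $e^{-\mu/3}\le\exp(-n/p^{1-\varepsilon})$. A union bound over workers and pieces completes the proof. ∎

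### 3.2 A Lower Bound for One Round

Let $f=C/p^{1-\varepsilon}$, where the constant $C$ is large enough that $L+1\le f\log n!$. We show that every answer on every matching database is hard to find after relabeling.

**Theorem 3.2.** *Let $I$ be a matching database and $t\in q(I)$. On input $\pi I$, a one-round MPC($\varepsilon$) algorithm reports $\pi t$ with probability at most $pf^{\tau^*}$.*

Before proving this, we deduce Theorem 1.1(a). Note that $pf^{\tau^*}=O(1/p^{\tau^*(1-\varepsilon)-1})$. Summing over $t$, the algorithm reports at most $pf^{\tau^*}|q(I)|$ answers on $\pi I$ in expectation. Averaging over a uniform $I$ gives the first claim, by (R2). Taking $I=D$ shows that on some relabeling of $D$ the algorithm succeeds with probability at most $pf^{\tau^*}$, which is the second claim.

#### 3.2.1 What a Worker Knows of One Relation

Fix a worker $w$ and an index $j$. For a matching $S$, let $M_{w,j}(S)$ be the message that $w$ receives from input server $j$ when $S_j=S$. If that message is longer than $L$ bits, set $M_{w,j}(S)=\bot$ instead. This function takes at most $2^{L+1}$ values.

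Let $K_{w,j}(S)$ be the intersection of all matchings $S'$ with $M_{w,j}(S')=M_{w,j}(S)$. Replacing $S$ by $S'$ does not affect the messages of the other input servers. So, unless the run is void, $K_{w,j}(S)$ is the set of tuples of $S_j$ that $w$ knows after round 1.

**Lemma 3.3.** *For a uniformly random matching $S$, we have $\mathbf E[|K_{w,j}(S)|]\le fn$.*

*Proof.* Let $z=|K_{w,j}(S)|$, and let $\mu$ be the fraction of matchings with the same value of $M_{w,j}$ as $S$. These matchings have $z$ tuples in common, so
$$\mu\le\Big(\frac{(n-z)!}{n!}\Big)^{a_j-1}\le(n!)^{-z/n}.$$
Here we used $a_j\ge2$, and the fact that the $z$ largest factors of $n!$ have product at least $(n!)^{z/n}$. Hence
$$\frac{\mathbf E[z]}{n}\log n!\ \le\ \mathbf E[\log(1/\mu)]\ =\ H(M_{w,j}(S))\ \le\ L+1\ \le\ f\log n!.\qquad∎$$

#### 3.2.2 What a Worker Knows of One Answer

*Proof of Theorem 3.2.* Fix a worker $w$, and let $E_j$ be the event that $(\pi t)[S_j]\in K_{w,j}(\pi S_j)$. This event depends only on the permutations of the variables of $S_j$. By (R1) and Lemma 3.3, it has probability at most $f$. The worker can report $\pi t$ only if all the $E_j$ occur, which by Lemma 2.1 has probability at most $f^{\tau^*}$. Now sum over the $p$ workers. ∎

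This completes the proof of Theorem 1.1.

## 4 Multiple Communication Steps

We now prove Theorem 1.2. Let $m=\lfloor1/(1-\varepsilon)\rfloor$, so that $k_\varepsilon=2m$.

### 4.1 An Algorithm for Multiple Rounds

Let $\Gamma^0$ be the set of atoms. Let $\Gamma^s$ be the set of pieces that are unions of light families contained in $\Gamma^{s-1}$. These are the pieces with a query plan of depth $s$ in the sense of [2], where subplans may overlap. A family with one member is light, so $\Gamma^{s-1}\subseteq\Gamma^s$.

**Proposition 4.1.** *If $q\in\Gamma^r$, then $q$ can be computed on matching databases in $r$ rounds of MPC($\varepsilon$), with failure probability $O(p\exp(-n/p^{1-\varepsilon}))$.*

*Proof.* In round $s$, apply Proposition 3.1 in parallel to compute each of the constantly many members of $\Gamma^s$. ∎

After round 1, the sender and the recipients of a tuple are determined by its hash values. So this algorithm is tuple-based and join-only, as defined below. Theorem 1.2(b) now follows from the next lemma.

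**Lemma 4.2.** *Let $R=\operatorname{rad}(q)$ if $q$ is tree-like, and $R=\operatorname{rad}(q)+1$ otherwise. Then $q\in\Gamma^r$ for $r=\lceil\log_{k_\varepsilon}R\rceil+1$.*

*Proof.* A *chain* is a sequence of atoms in which consecutive atoms share a variable. By induction, a chain of at most $k_\varepsilon^s$ atoms is in $\Gamma^s$. To see this, cut it into at most $2m$ chains of at most $k_\varepsilon^{s-1}$ atoms each. One variable covers any two consecutive ones, so $m$ variables cover them all, and they form a light family.

Let $x$ be a variable within distance $\operatorname{rad}(q)$ of all the others. Every atom has a variable within distance $R-1$ of $x$. In the tree-like case, this holds because an atom's parent in the incidence tree rooted at $x$ is closer to $x$ than its children are. So every atom lies on a chain of at most $R$ atoms that contains $x$. These chains share $x$, so they form a light family, and their union is $q$. ∎

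### 4.2 Lower Bounds for Multiple Rounds

#### 4.2.1 Tuple-Based MPC

A *join tuple* is an answer to a piece, and its *base tuples* are its projections on the atoms of that piece. In the tuple-based model of [2], round 1 is unrestricted and every later message is a set of join tuples. Whether $t\in Q(I)$ goes from $u$ to $w$ in round $s$ is determined by $t,u,w,s$ and the first-round messages that $u$ received from the relations of $Q$. We use only two consequences.

* **(T1)** The set of tuples of $Q(I)$ sent from $u$ to $w$ in round $s\ge2$ depends only on the relations of $Q$.
* **(T2)** Unless the run is void, a worker receives at most $fn$ join tuples in total. Here we enlarge the constant in $f=C/p^{1-\varepsilon}$ if necessary.

A worker *holds* a join tuple if each of its base tuples was known to the worker after round 1, or occurs in a join tuple that the worker has received. An algorithm is *join-only* if workers send and report only tuples that they hold.

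#### 4.2.2 A Lower Bound

**Theorem 4.3.** *Let $r\ge1$ and $q\notin\Gamma^r$. There is a $\delta>0$ such that every join-only tuple-based MPC($\varepsilon$) algorithm with $r$ rounds reports, in expectation, $O(n/p^\delta)$ of the $n$ answers on $\pi D$.*

Together with Proposition 4.1, this shows that the number of rounds needed by join-only algorithms is the least $r\ge1$ with $q\in\Gamma^r$. We give the applications first. For an atom $S$ and an integer $d\ge1$, let $V_d(S)$ be the set of variables of all pieces of diameter at most $d$ that contain $S$.

**Lemma 4.4.** *Every piece $Q$ of diameter greater than $k_\varepsilon d$ contains atoms $R_0,\dots,R_m$ such that the sets $V_d(R_i)$ are pairwise disjoint.*

*Proof.* Take variables $x,y$ of $Q$ at distance greater than $2md$. Since $Q$ is connected, for each $i=0,\dots,m$ it has an atom $R_i$ with one variable at distance at most $2id$ from $x$ and another at distance greater than $2id$. Every variable of $V_d(R_i)$ is within distance $d$ of both. Its distance from $x$ therefore lies in $\big((2i-1)d,(2i+1)d\big]$, and these intervals are disjoint. ∎

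**Corollary 4.5.** *Every member of $\Gamma^s$ has diameter at most $k_\varepsilon^s$.*

*Proof.* Atoms have diameter 1. Suppose that a piece of diameter greater than $k_\varepsilon d$ is the union of a family $\mathcal F$ of pieces of diameter at most $d$. By Lemma 4.4, $\mathcal F$ has $m+1$ members with pairwise disjoint sets of variables. Then $\tau^*(\mathcal F)\ge m+1$, so $\mathcal F$ is not light. The claim follows by induction. ∎

If $r<\lceil\log_{k_\varepsilon}\operatorname{diam}(q)\rceil$, then $k_\varepsilon^r<\operatorname{diam}(q)$, and so $q\notin\Gamma^r$. Theorem 4.3 and (R3) now give the join-only case of Theorem 1.2(a).

**Example 4.6.** For $\varepsilon=0$, a family is light exactly when its members share a variable. In the cycle query $C_5$ with five binary atoms, members of $\Gamma^1$ therefore have at most two atoms, and members of $\Gamma^2$ have at most four. Since $C_5\in\Gamma^3$, join-only algorithms need exactly three rounds. The bounds in [2] left open whether two rounds or three are needed.

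#### 4.2.3 Proof of Theorem 4.3

We follow the answer $t=(\pi_1(1),\dots,\pi_k(1))$. Replacing every $\pi_i$ by $\pi_i\circ\sigma$, for a common permutation $\sigma$, does not change $\pi D$. So, given $\pi D$, the tuple $t$ is uniform among the $n$ answers. It suffices to show that $t$ is reported with probability $O(p^{-\delta})$.

For a worker $w$ and a piece $Q$, let $T_{w,Q}$ be the set of answers to $Q$ sent to $w$ in rounds $2,\dots,r$. Replace it by $\emptyset$ if it has more than $fn$ elements, which happens only in void runs. If $Q$ is the atom $S_j$, add the tuples of $K_{w,j}$ to it. By Lemma 3.3, the event $t[Q]\in T_{w,Q}$ has probability at most $2f$. By (T1), it depends only on $(\pi_i)_{i\in\operatorname{vars}(Q)}$.

Let $\mathcal F_w=\{Q:t[Q]\in T_{w,Q}\}$. Lemma 2.1 gives $\mathbf P(\mathcal F_w=\mathcal F)\le(2f)^{\tau^*(\mathcal F)}$ for every family $\mathcal F$. Let $\delta>0$ be the minimum of $(1-\varepsilon)\tau^*(\mathcal F)-1$ over the constantly many families that are not light. By a union bound, every $\mathcal F_w$ is light, except with probability $O(p^{-\delta})$.

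Suppose that every $\mathcal F_w$ is light and the run is not void. We show by induction on $s\ge1$ that *if a worker $w$ holds $t[Q]$ after round $s$, then $Q$ is contained in a member of $\Gamma^s$.*

Each atom $S$ of $Q$ lies in a piece $P\in\mathcal F_w$ that is contained in some $P'\in\Gamma^{s-1}$. If $w$ knew $t[S]$ after round 1, take $P=P'=S$. Otherwise $s\ge2$, and $w$ received $t[S]$ inside an answer to some piece $P$. That answer must be $t[P]$, because distinct answers differ in every coordinate. Its sender held it after round $s-1$, so the induction hypothesis supplies $P'$.

Any fractional vertex cover of $\mathcal F_w$ also covers the pieces $P'$, so they form a light family. Their union contains $Q$, and it is connected because each $P'$ shares an atom with $Q$. Hence the union is in $\Gamma^s$, which completes the induction.

Since $q\notin\Gamma^r$, no worker holds $t$ after round $r$. ∎

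### 4.3 Extension to Arbitrary Inference

A worker may know a tuple that it does not hold. For example, it may receive the bitwise sum of two tuples in round 1, and one of the two later. This section proves the remaining case of Theorem 1.2(a). Nothing above depends on it.

**Theorem 4.7.** *Let $q$ be tree-like with $\operatorname{diam}(q)>k_\varepsilon^r$, and let $\delta=(m+1)(1-\varepsilon)-1>0$. If $p\ge2$ and $n$ is sufficiently large in terms of $p$, then every $r$-round tuple-based MPC($\varepsilon$) algorithm reports an expected $O(n(\log p)^r/p^\delta)$ answers on a uniformly random matching database.*

In this section, $o(\cdot)$ refers to $n\to\infty$ with $p$ fixed. The *key* of a base tuple is its first coordinate. We first confine what a worker can infer to a set that does not depend on the details of the routing.

**Lemma 4.8.** *Fix a worker $w$, an index $j$ and a round $s$. Every $A\subseteq[n]$ has a superset $\bar A\subseteq[n]$, depending only on $A$ and the relation $S_j$, such that with probability $1-o(1)$ the following hold for all $A$.*

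*(a) $|\bar A\setminus A|\le3fn$.*

*(b) Suppose that the run is not void, and that $A$ contains the keys of all $S_j$-tuples occurring in join tuples received by $w$ up to round $s$. Then, after round $s$, $w$ knows only $o(n)$ tuples of $S_j$ with keys outside $\bar A$.*

*Proof.* Write $S=S_j$. Let $\phi(A)$ count the matchings that have the same value of $M_{w,j}$ as $S$, and the same tuples as $S$ at all keys in $A$. Let $\bar A$ be a superset of $A$ that maximizes $\phi(\bar A)\,n^{|\bar A|/2}$, with ties broken in a fixed order.

Fix the other relations. The *pattern* of $S$ records, for every key, piece containing $S_j$, sender and round, whether the corresponding join tuple is sent to $w$. It has at most $\lambda n$ bits, where $\lambda$ does not depend on $n$. Let $\psi(A)$ count those matchings counted by $\phi(A)$ that also have the same pattern as $S$.

Suppose that each class of a partition is split into at most $Z$ parts. Then a uniform element lies in a part smaller than $4^{-n}/Z$ times its class with probability at most $4^{-n}$. Apply this twice for each of the $2^n$ sets $A$. With probability $1-o(1)$, all $A$ satisfy
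$$\phi(A)\ge((n-|A|)!)^{a_j-1}\,2^{-L-1-2n},\qquad\psi(A)\ge\phi(A)\,2^{-(\lambda+2)n}.$$

For (a), let $z=|\bar A\setminus A|$. Maximality gives
$$\phi(A)\le n^{z/2}\phi(\bar A)\le n^{z/2}((n-|A|-z)!)^{a_j-1}.$$
Since $(n-|A|)!/(n-|A|-z)!\ge z!$ and $2^{L+1}\le n^{fn}$, we obtain $(z/e)^z\le n^{z/2+fn}4^n$. If $z>3fn$, taking $z$-th roots gives $3fn/e\le n^{5/6}4^{1/(3f)}$, which is false for large $n$.

For (b), let $K$ be the set of keys of the known tuples. Every matching counted by $\psi(\bar A)$ gives $w$ the same messages up to round $s$. For pieces that avoid $S_j$, this follows from (T1). For the other pieces, the pattern is the same, and a join tuple is determined by its $S_j$-tuple and the other relations. So all these matchings agree with $S$ at the keys in $K$. Using maximality again,
$$\phi(\bar A)\,2^{-(\lambda+2)n}\le\psi(\bar A)\le\phi(\bar A\cup K)\le\phi(\bar A)\,n^{-|K\setminus\bar A|/2}.$$
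Hence $|K\setminus\bar A|\le2(\lambda+2)n/\log n=o(n)$. ∎

*Proof of Theorem 4.7.* We may assume that $p$ is large and, by (R3), that the input is $\pi D$. Put $\eta=p(4f)^{m+1}=\Theta(p^{-\delta})$, and let $H_2$ be the binary entropy function.

Let $B_0=\emptyset$. Form $B_s$ by adding to $B_{s-1}$ every answer $t$ such that, after round $s$, some worker knows $t[Q]$ for a piece $Q$ of diameter greater than $k_\varepsilon^s$. All reported answers lie in $B_r$. We show by induction that, with probability $1-o(1)$, the run is void or $|B_s|\le\gamma_sn$, where
$$\gamma_0=0,\qquad\gamma_s=\gamma_{s-1}+O(\eta+H_2(\gamma_{s-1})).$$
This recurrence gives $\gamma_s=O(\eta(\log p)^s)\le1/2$ for $s\le r$, and the theorem follows.

Let $d=k_\varepsilon^{s-1}$. By Lemma 4.4, for each $t\in B_s\setminus B_{s-1}$ some worker knows $t[R_0],\dots,t[R_m]$ after round $s$, for atoms with disjoint sets $V_d(R_i)$. There are constantly many choices of these atoms, so we fix one and count its answers. The *key vector* of an answer lists its keys in $R_0,\dots,R_m$.

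Let $A_{w,i}$ be the set of keys of the $R_i$-tuples that $w$ receives, up to round $s$, inside answers to pieces of diameter at most $d$. For a list $\beta=(\beta_0,\dots,\beta_m)$ of subsets of $[n]$, put
$$C_{w,i}(\beta)=\overline{A_{w,i}\cup\beta_i}\setminus\beta_i,$$
using Lemma 4.8 for $w$ and $R_i$. Replace this set by $\emptyset$ if it has more than $4fn$ elements. Then
$$U(\beta)=\bigcup_wC_{w,0}(\beta)\times\dots\times C_{w,m}(\beta)$$
has at most $\eta n^{m+1}$ elements.

Let $\beta_i^*$ be the set of keys in $R_i$ of the answers in $B_{s-1}$. A worker knows every join tuple that it sends. So any answer to a piece of diameter greater than $d$ that is sent by round $s$ is a projection of a member of $B_{s-1}$. Therefore Lemma 4.8(b) applies to $A_{w,i}\cup\beta_i^*$, and by (T2) and Lemma 4.8(a) no set $C_{w,i}(\beta^*)$ is replaced. Thus, apart from void runs and an event of probability $o(1)$, all but $o(n)$ of the answers being counted have their key vector in $U(\beta^*)$.

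Now fix $\beta$. By (T1), $U(\beta)$ depends only on relations whose variables lie within a single set $V_d(R_i)$. For each $i$, compose the permutations of all variables in $V_d(R_i)$ on the right with one fresh uniform permutation $\sigma_i$. This changes neither those relations nor the distribution of $\pi$. Hence, given $U(\beta)$, the $m+1$ columns of the list of key vectors are independent uniform permutations.

For $1\le g\le n$, we have $n(n-1)\cdots(n-g+1)\ge(n!)^{g/n}\ge(n/e)^g$. So the probability that $U(\beta)$ contains at least $g$ key vectors is at most
$$\binom ng\frac{(\eta n^{m+1})^g}{(n/e)^{g(m+1)}}\le\Big(\frac{e^{m+2}\eta n}{g}\Big)^g.$$
For $g>n$, the probability is zero. Take $g=\lceil(2e^{m+2}\eta+(m+1)H_2(\gamma_{s-1}))\,n\rceil$, so that the probability is at most $2^{-g}$.

There are at most $2^{(m+1)H_2(\gamma_{s-1})n}$ lists $\beta$ whose sets all have size at most $\gamma_{s-1}n$. So, with probability $1-o(1)$, $U(\beta)$ contains fewer than $g$ key vectors for every such list. By the induction hypothesis, $\beta^*$ is one of these lists. Therefore $|B_s\setminus B_{s-1}|=O(g)+o(n)$, as required. ∎

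## 5 Conclusion

After each variable is relabeled at random, what a worker learns about one answer is described by a few unlikely events, each depending on the variables of one subquery. The chain rule turns these events into a fractional vertex cover. For single atoms, this gives the one-round threshold $1-1/\tau^*$ on matching databases. For connected subqueries, it shows that join-only tuple-based algorithms need exactly as many rounds as the shallowest query plan.

With arbitrary inference, we obtained the diameter bound for tree-like queries when $n$ is large in terms of $p$. Our argument does not cover that case when $p$ is polynomial in $n$.
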